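# Recovering Spillover Signs on Networks with Unobserved Polarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based interference models estimate the spillover on an edge from the recorded features of its endpoints. In a polarized population, however, the trait that decides whether a spillover is positive or negative may not be recorded. We ask whether the outcomes of a single experiment can replace the missing feature. We study the attention model with two hidden opposing camps, on locally tree-like regular networks of growing degree $d$ that carry no information about the camps. Let $w$ be the influence strength, $\sigma$ the noise level, and $p$ the treatment probability. Without features, spillover signs can be predicted better than chance if and only if $2p\,w^4>d^2\sigma^4$. In a balanced experiment, this means that spillovers explain more than one third of the residual outcome variance. With features of any positive strength, we find the exact optimal sign accuracy and edge-level error, and attain both by linear-time message passing. Above the threshold, the gain over chance persists as the features become uninformative.

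## 1 Introduction

Under network interference, treating a unit may raise the outcome of one neighbor and lower that of another. Wu and Yuan [1] model these edge-level effects by attention over a pairwise influence function of node features. One of their downstream tasks is *spillover sign recovery*. We ask whether this task remains possible when the relevant feature is hidden.

There are two obstacles. *First*, no edge is measured separately. Each unit reports one outcome, which adds up many spillovers of both signs. *Second*, this sum depends on the hidden traits of both the receiver and the senders. An outcome says little about either until something is known about the other.

**Running example: hidden ideology.** As in the political polarization example of [1], a campaign message mobilizes the recipient's like-minded contacts and discourages the opposed ones. The analyst sees the network, who received the message, and each person's engagement. Ideology is unrecorded, or is available only through a weak proxy. The goal is to determine which ties transmit the message and which make it backfire.

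Work on *heterogeneous interference* usually obtains the heterogeneity from observed covariates [1, 2] or observed tie signs [3]. Latent communities have been inferred from a homophilous network [4], and group-level interference effects are identified once such labels are consistently recovered [5]. Latent clusters of entire observed groups are treated in [6]. In our setting, the labels are individual and independent of the network, so the evidence must come from the outcomes.

Work on *community detection* gives sharp thresholds and optimal errors when pairs of labels are measured separately [7–10]. The closest methodological precedent is Mossel and Xu [11]. Following [12, 13], they bound the optimal error between two Gaussian recursions on a tree, and then show by concavity that a scalar fixed point is unique. We use the same strategy, with messages in the style of approximate message passing for generalized linear models [14]. In our problem, each label both enters its neighbors' sums and multiplies its own sum, which leads to a two-dimensional recursion. Uniqueness needs a new argument and cannot be presumed, since related models have regimes where message passing is suboptimal [15, 16].

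Our contribution has two parts. *First*, we find the exact threshold for sign recovery without features (Theorem 1). It is the same on every network sequence that we consider, and it requires neither randomness nor expansion of the network. *Second*, we find the optimal accuracy with noisy features at every signal strength, and attain it efficiently (Theorem 2). To our knowledge, neither the threshold nor the optimal accuracy was previously known for spillover signs observed only through node outcomes.

## 2 Problem setup

We observe one network on $n$ units, together with treatments $T_i$, features $X_i$ and outcomes $Y_i$. Write $\mathcal N_1(i)$ for the neighbors of $i$, and $\bar{\mathcal N}_K(i)$ for the ball of radius $K$ around $i$.

**Assumption 1 (Locally tree-like network).** The network is $d$-regular with $d=d_n\to\infty$. For each fixed $K$, the fraction of units $i$ for which $\bar{\mathcal N}_K(i)$ induces a tree tends to one.

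The model of [1] is
$$
Y_i=\mu_i^0+T_i\tau_i+\sum_{j\in\mathcal N_1(i)}T_j\tau_{ij}+\sigma\varepsilon_i,
\qquad
\tau_{ij}=\frac{e^{\beta|w_{ij}|}}{\sum_{l\in\mathcal N_1(i)}e^{\beta|w_{il}|}}\,w_{ij}.
$$
We take its cosine kernel, scaled by $w>0$, with two antipodal ideological positions.

**Assumption 2 (Hidden polarization).** Each unit has an unobserved camp $s_i\in\{-1,1\}$, and $w_{ij}=ws_is_j$. Hence $\tau_{ij}=ws_is_j/d$ at every temperature $\beta$. The recorded feature is $X_i=\sqrt\eta\,s_i+N_i$, with $\eta\ge0$.

**Assumption 3 (Randomized experiment).** The variables $s_i\sim\mathrm{Unif}\{-1,1\}$, $T_i\sim\mathrm{Bernoulli}(p)$ and $N_i,\varepsilon_i\sim N(0,1)$ are all independent. The quantities $\mu_i^0,\tau_i,w,\sigma,p,\eta$ are known. As $n\to\infty$, we hold fixed $p\in(0,1]$, $\eta$, and
$$\lambda:=\frac{w^2}{d\sigma^2}>0 .$$

The standardized residual $y_i=(Y_i-\mu_i^0-T_i\tau_i)/\sigma$ satisfies
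$$
y_i=\sqrt\lambda\,s_iH_i+\varepsilon_i,\qquad H_i=\frac1{\sqrt d}\sum_{j\in\mathcal N_1(i)}T_js_j. \tag{1}
$$
Spillovers account for a share $\rho:=\lambda p/(1+\lambda p)$ of its variance. We also write $\bar\rho:=\lambda(1-p)/(1+\lambda p)$.

**Evaluation metrics.** We use the sign accuracy of [1] and the relative edge-level error:
$$
\mathrm{Acc}(\hat\tau)=\frac1{nd}\sum_{i,\,j\in\mathcal N_1(i)}\Pr(\operatorname{sign}\hat\tau_{ij}=\operatorname{sign}\tau_{ij}),
\qquad
\mathrm{Err}(\hat\tau)=\frac{\mathbb E\sum_{i,j}(\hat\tau_{ij}-\tau_{ij})^2}{\sum_{i,j}\tau_{ij}^2}.
$$
All sums run over ordered edges, and $\operatorname{sign}0=1$. Let $\mathrm{Acc}_n^\star$ and $\mathrm{Err}_n^\star$ be the best values over all estimators. The zero estimator has accuracy $1/2$ and error $1$.

## 3 Sign recovery without features

**Theorem 1.** *Suppose Assumptions 1–3 hold with $\eta=0$.*

1. *If $2p\lambda^2\le1$, then $\mathrm{Acc}_n^\star\to1/2$ and $\mathrm{Err}_n^\star\to1$.*
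2. *If $2p\lambda^2>1$, then $\liminf\mathrm{Acc}_n^\star\ge1/2+c$ and $\limsup\mathrm{Err}_n^\star\le1-c$, where $c>0$ depends only on $(\lambda,p)$.*
3. *For every $\lambda$ and every fixed $K$, an estimator in which $\hat\tau_{ij}$ uses only the data within distance $K$ of the edge has accuracy tending to $1/2$.*

The condition in part 2 is equivalent to $\rho>1/(1+\sqrt{2/p})$. For $p=1/2$ it reads $w>\sigma\sqrt d$, or $\rho>1/3$. Parts 2 and 3 together show that the experiment contains information about a typical edge even though no neighborhood of fixed radius does. Part 3 has a known analogue in block models [17].

## 4 Optimal estimation with weak features

Any positive amount of feature information removes the obstruction to local estimation.

### 4.1 State recursion

For $Z\sim N(0,1)$, let $\phi(x)=\mathbb E\tanh(x+\sqrt xZ)$, and define
$$
\Phi(\gamma,b)=\mathbb E\,\phi(b+\gamma Z^2),\qquad
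\Psi(\gamma,b)=1+\gamma-(1+\gamma)^2\,\mathbb E\big[Z^2\{1-\phi(b+\gamma Z^2)\}\big].
$$
For a state $(q,r)\in[0,1]\times[0,\lambda]$, put
$$V(q)=1+\lambda p(1-q),\qquad \gamma(q)=\frac{\lambda pq}{V(q)}=\frac{\rho q}{1-\rho q}.$$
The next state is
$$
q'=\Phi(\gamma(q),\eta+r),\qquad
r'=\rho\,\Psi(\gamma(q),\eta+r)+\bar\rho\,\Psi(\gamma(q),\eta). \tag{2}
$$
Here $q$ measures how well the camps of treated units are known. The quantity $r$ measures the evidence that a treated unit leaves in its neighbors' outcomes.

### 4.2 Message passing on outcomes

*Initialization.* Set $m_{i\to j}=g_{i\to j}=0$ on every ordered edge. Let $(q_k,r_k)$ follow (2) from $(q_0,r_0)=(0,0)$.

*Round $k=0,\dots,K-1$.* With $V=V(q_k)$, compute on every ordered edge
$$
(\omega_{i\to j},B_{i\to j})=\frac1{\sqrt d}\sum_{l\in\mathcal N_1(i)\setminus\{j\}}(m_{l\to i},g_{l\to i}),
$$
$$
\hat s_{i\to j}=\tanh\Big(\sqrt\eta X_i+T_iB_{i\to j}+\frac{\sqrt\lambda\,\omega_{i\to j}\,y_i}{V}\Big).
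$$
Then update
$$
m_{i\to j}=T_i\hat s_{i\to j},\qquad g_{i\to j}=\frac{\sqrt\lambda}{V}\big(\hat s_{i\to j}\,y_i-\sqrt\lambda\,\omega_{i\to j}\big).
$$

*Output.* Return $\hat\tau^{(K)}_{ij}=(w/d)\,\hat s_{i\to j}\hat s_{j\to i}$.

The three terms inside $\tanh$ represent the unit's feature, its effect on its neighbors, and its response to them. Computing each full neighborhood sum once per round gives a total cost of $O(Knd)$.

### 4.3 Theoretical analysis

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\eta>0$. Then (2) has a unique fixed point $(q_\star,r_\star)$. Let $x_\star=\eta+Tr_\star+\gamma(q_\star)Z^2$, where $T\sim\mathrm{Bernoulli}(p)$ is independent of $Z$. Then*
$$
\mathrm{Acc}_n^\star\to\mathsf A(\lambda,\eta):=\frac12+\frac12\Big\{\mathbb E\operatorname{erf}\sqrt{x_\star/2}\Big\}^2,
\qquad
\mathrm{Err}_n^\star\to1-\{\mathbb E\,\phi(x_\star)\}^2 .
$$
*The estimator $\hat\tau^{(K)}$ attains both limits as $n\to\infty$ and then $K\to\infty$. Moreover, $\lim_{\eta\downarrow0}\mathsf A(\lambda,\eta)>1/2$ if and only if $2p\lambda^2>1$, and $\inf_{\eta>0}\mathsf A(\lambda,\eta)\to1$ as $\lambda\to\infty$.*

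For comparison, consider an influence function $\hat W(X_i,X_j)$ that is trained on one network and evaluated on another, as in the sign recovery experiment of [1]. No such rule can beat $\operatorname{sign}(X_iX_j)$, the Bayes rule given the features. Its accuracy is therefore at most
$$\tfrac12+\tfrac12\big(\operatorname{erf}\sqrt{\eta/2}\big)^2\le\tfrac12+\eta/\pi,$$
whatever the training size. Thus, with weak features and strong spillovers, feature-based rules are close to chance while $\hat\tau^{(K)}$ is close to perfect.

The location of the threshold can be read from (2). When $\eta=0$, the Jacobian at the origin is
$$\begin{pmatrix}\rho&1\\2\rho^2/p&\rho\end{pmatrix},$$
with leading eigenvalue $\rho(1+\sqrt{2/p})$. The proofs must supply two further facts. Appendix C excludes additional fixed points, which could have made recovery possible below this value. Appendix E shows that recovery survives when the features are removed entirely.

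## 5 Conclusion

In the two-camp attention model, a single experiment can reveal edge-level heterogeneity that no recorded feature explains. We determined when this happens and, with noisy features, how accurate the recovery can be. At $\eta=0$ above the threshold, we prove a positive gain over chance, but neither its exact value nor an efficient algorithm. Our results also assume known nuisance components, Gaussian noise, and a regular, locally tree-like network without homophily. Relaxing these conditions remains open.

## Appendix A: Technical preliminaries and notation

### A.1 Two standard results

*Le Cam's lemmas* [18, Ch. 6]. Let $\mathcal L_n=d\mathbb P_n/d\mathbb Q_n$. Suppose that $(O_n,\mathcal L_n)$ converges in law under $\mathbb Q_n$ to $(O,\mathcal L)$, with $\mathbb E\mathcal L=1$. Then any sequence that vanishes in $\mathbb Q_n$-probability also vanishes in $\mathbb P_n$-probability. Under $\mathbb P_n$, the vector $O_n$ converges to the law of $O$ reweighted by $\mathcal L$.

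*The I-MMSE identity* [19]. Let $v$ be a square-integrable random vector, and let $y^\lambda=\sqrt\lambda v+\varepsilon$ with independent standard Gaussian noise. Then
$$I(v;y^{\lambda_0})=\frac12\int_0^{\lambda_0}\mathbb E\|v-\mathbb E[v\mid y^\lambda]\|^2\,d\lambda.$$

### A.2 The limiting experiment

Fix a state $(q,r)$, and write $V=V(q)$ and $\gamma=\gamma(q)$. Take $(s,T,X,\varepsilon)$ as for a single unit, and take independent standard normals $Z,Z_1,Z_2,Z_3$. The experiment $\mathsf G(q,r)$ consists of
$$
\omega=\sqrt{pq}\,Z,\qquad H=\omega+\sqrt{p(1-q)}\,Z_1,\qquad y=\sqrt\lambda\,sH+\varepsilon,
$$
$$
B=Tsr+\sqrt r\,Z_2,\qquad \Xi=Ts\lambda+\sqrt r\,Z_2+\sqrt{\lambda-r}\,Z_3 .
$$
The observation is $O=(T,X,y,\omega,B)$. Put
$$L=\sqrt\eta X+TB+\sqrt\lambda\,\omega y/V,\qquad x=\eta+Tr+\gamma Z^2.$$

**Lemma 3.** *Given $(s,T,Z)$, we have $sL\sim N(x,x)$. Moreover,*
$$
\mathbb E[s\mid O]=\tanh L,\qquad
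\mathbb E[\varepsilon\mid O]=\frac{y-\sqrt\lambda\,\omega\tanh L}{V},\qquad
\mathbb E[s\varepsilon\mid O]=\frac{y\tanh L-\sqrt\lambda\,\omega}{V}. \tag{3}
$$
*The variables $m=T\tanh L$ and $g=\sqrt\lambda\,\mathbb E[s\varepsilon\mid O]$ satisfy $\mathbb Em^2=pq'$, $\mathbb Eg^2=r'$ and $\mathbb Emg=0$, where $(q',r')$ is given by (2).*

*Proof.* Given $(s,T,Z)$, the variables $X,B,y$ are independent normals. Their means are $\sqrt\eta s$, $Tsr$, $\sqrt\lambda s\omega$, and their variances are $1,r,V$. This gives the law of $sL$ and shows that the posterior log odds of $s$ are $2L$. Since $\mathbb E[\varepsilon\mid s,O]=(y-\sqrt\lambda s\omega)/V$, (3) follows.

Next, $\mathbb E[\tanh^2L\mid T,Z]=\mathbb E[s\tanh L\mid T,Z]=\phi(x)$, so $\mathbb Em^2=pq'$. The map $(\omega,y)\mapsto(-\omega,-y)$ preserves the law of $O$, fixes $m$ and negates $g$. Hence $\mathbb Emg=0$.

Finally, $g=\sqrt{\lambda/V}\,\mathbb E[R\mid O]$, where $R=(sy-\sqrt\lambda\omega)/\sqrt V$ is standard normal. Write $y=\sqrt{1+\lambda p}\,\tilde Z$. Since $1+\lambda p=(1+\gamma)V$,
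$$\operatorname{Var}(R\mid O)=(1+\gamma)\tilde Z^2\operatorname{sech}^2L .$$
Given $(s,T,X,B)$, the pair $(Z,\tilde Z)$ is exchangeable, and $L$ depends on it only through $Z\tilde Z$. We may therefore replace $\tilde Z^2$ by $Z^2$ when taking expectations. This gives
$$
\mathbb E[g^2\mid T]=\frac\lambda V\Big\{1-(1+\gamma)\,\mathbb E\big[Z^2(1-\phi(x))\mid T\big]\Big\}=\frac{\lambda\,\Psi(\gamma,\eta+Tr)}{1+\lambda p}.
$$
Averaging over $T$ gives $r'$. ∎

## Appendix B: The recursion on a tree

Consider model (1) on the infinite tree with root $o$ in which every vertex has $d-1$ children. The sum $H_o$ runs over the children of the root. Let $\mathbb P_0$ be the law of all the variables $(s,T,X,y)$, and let $\mathbb E_0$ be its expectation. Define
$$\xi_o=\sqrt\lambda\,s_o\big(y_o-\sqrt\lambda\,s_oH_o\big).$$
Under $\mathbb P_0$, the variable $\xi_o=\sqrt\lambda s_o\varepsilon_o$ is $N(0,\lambda)$ and independent of $(s_o,T_o)$.

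Attaching the root to a parent with $Ts=a$ adds $\sqrt{\lambda/d}\,s_oa$ to $y_o$. The resulting law $\mathbb P_a$ satisfies
$$
\frac{d\mathbb P_a}{d\mathbb P_0}=\exp\Big(\frac{a\xi_o}{\sqrt d}-\frac{\lambda a^2}{2d}\Big). \tag{4}
$$

We use two families of $\sigma$-fields:

- $\mathcal F_k^-$ is generated by $(T,X,y)$ at depths less than $k$.
- $\mathcal F_k^+$ is generated by $(T,X,y)$ at all depths and by $s$ at depths at least $k$.

Let $(q_k^\pm,r_k^\pm)$ follow (2) from $(q_0^-,r_0^-)=(0,0)$ and $(q_0^+,r_0^+)=(1,\lambda)$. Fix either sign and omit it from the notation. Set
$$(m_o^k,g_o^k)=\mathbb E_0[(T_os_o,\xi_o)\mid\mathcal F_k].$$
For a child $j$ of the root, define $\xi_j,m_j^k,g_j^k$ by applying the same functions to the subtree of $j$. Put
$$(\omega,B,\Xi)=d^{-1/2}\sum_j(m_j^k,g_j^k,\xi_j),\qquad O=(T_o,X_o,y_o,\omega,B).$$

**Lemma 4.** *For every fixed $k$, the following hold under $\mathbb P_0$ as $d\to\infty$.*

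1. *The covariance matrix of the centered vector $(m_o^k,g_o^k)$ tends to $\operatorname{diag}(pq_k,r_k)$.*
2. *The vector $(s_o,O,H_o,\Xi)$ converges in law to its counterpart in $\mathsf G(q_k,r_k)$. The conditional means of $s_o$, $\varepsilon_o$ and $s_o\varepsilon_o$ given $\mathcal F_{k+1}$ equal the expressions in (3) up to $o_P(1)$. This also holds if the root has $d$ children.*
3. *For the minus sign, the root's messages after $k$ rounds of Section 4.2 differ from $(m_o^k,g_o^k)$ by $o(1)$ in $L^2$. For $k\ge1$, the same is true of $\hat s$ and $\mathbb E_0[s_o\mid\mathcal F_k^-]$.*

*Proof.* Parts 1 and 3 are immediate for $k=0$. Assume them for $k$, and write $(q,r)=(q_k,r_k)$. We prove part 2 for $k$, and then parts 1 and 3 for $k+1$.

*Reference measure.* Under $\mathbb Q$, let $(s_o,T_o,X_o)$ keep its law, let $y_o\sim N(0,1)$, and let each child subtree have law $\mathbb P_0$, all independently. By (4),
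$$
\mathcal L:=\frac{d\mathbb P_0}{d\mathbb Q}
=\exp\Big\{T_os_o\Xi-\frac{T_o\lambda(d-1)}{2d}+\frac{y_o^2-(y_o-\sqrt\lambda s_oH_o)^2}{2}\Big\}.
$$
If the root has $d$ children, replace $d-1$ by $d$. This changes none of the limits below.

*Limits under $\mathbb Q$.* The child vectors $(T_js_j,\xi_j,m_j^k,g_j^k)$ are i.i.d. and centered, with fourth moments bounded uniformly in $d$. Hence $(\omega,B)$ converges in law to $N(0,\operatorname{diag}(pq,r))$.

Given $\mathcal F_{k+1}$, the vectors $(T_js_j-m_j^k,\ \xi_j-g_j^k)$ are independent and centered. By Chebyshev's inequality, their average conditional covariance converges in probability to $\operatorname{diag}(p(1-q),\lambda-r)$. The sum of their conditional fourth moments, divided by $d^2$, has mean $O(1/d)$. By Lyapunov's theorem, the conditional law of $(H_o-\omega,\Xi-B)$ converges in probability to the centered normal law with that covariance.

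*Change of measure.* It follows that $\mathcal L$ converges in law, jointly with these variables, to a limit with mean one. Reweighting by the limit shifts $B$ by $Tsr$, shifts $\Xi-B$ by $Ts(\lambda-r)$, and gives $y$ the conditional law $N(\sqrt\lambda sH,1)$. The result is $\mathsf G(q,r)$, so Le Cam's lemmas give the first claim of part 2.

*Conditional means.* For $f\in\{1,s_o,\varepsilon_o,s_o\varepsilon_o\}$, where $\varepsilon_o=y_o-\sqrt\lambda s_oH_o$, Bayes' formula gives
$$\mathbb E_0[f\mid\mathcal F_{k+1}]=\frac{\mathbb E_{\mathbb Q}[f\mathcal L\mid\mathcal F_{k+1}]}{\mathbb E_{\mathbb Q}[\mathcal L\mid\mathcal F_{k+1}]}.$$
The function $f\mathcal L$ is continuous in $(y_o,H_o,\Xi)$ and bounded in absolute value by $Ce^{y_o^2/2+|\Xi|}$. Under $\mathbb Q$, the sum $\Xi$ is exactly centered normal with variance at most $\lambda$, so $\mathbb E_{\mathbb Q}e^{2|\Xi|}$ is bounded. By truncation, tightness of $O$ and the conditional limit above, the numerator and denominator differ from their Gaussian versions by terms that vanish in probability. The Gaussian denominator is a positive continuous function of $O$. The ratio is therefore (3) up to a vanishing term under $\mathbb Q$, and hence under $\mathbb P_0$. This proves part 2. Lemma 3 and the bounded fourth moments then give part 1 for $k+1$.

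*The algorithm.* The map $(s,X)\mapsto(-s,-X)$ preserves $\mathbb P_0$ and negates every message of the algorithm, so these messages are centered. Let $(\tilde\omega,\tilde B)$ be the algorithm's normalized sums. By independence and the induction hypothesis, $(\tilde\omega-\omega,\tilde B-B)\to0$ in $L^2(\mathbb Q)$, and hence in $\mathbb P_0$-probability. Continuity of (3) gives part 3 for $k+1$, with convergence in probability.

To obtain convergence in $L^2$, note that the new messages are bounded by $C(1+|y_o|+|\tilde\omega|)$. Given $(s_o,T_o)$, the incoming $m$-messages are independent and bounded by one, and their means are $O(d^{-1/2})$ by (4). Thus $\tilde\omega$ and $y_o$ have bounded fourth moments. ∎

The fields $\mathcal F_k^-$ increase and the fields $\mathcal F_k^+$ decrease. By part 1, both sequences $(q_k^\pm,r_k^\pm)$ are coordinatewise monotone. Since (2) is continuous, *each sequence converges to a fixed point of (2)*.

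## Appendix C: Fixed points of the recursion

### C.1 A mixture representation

Let $\nu$ have density $\frac12\operatorname{sech}(\pi\nu/2)$. Its characteristic function is $\operatorname{sech}$, and its variance is one. Put $\ell=1+\nu^2$. A Gaussian change of measure gives the elementary identity
$$1-\phi(x)=e^{-x/2}\,\mathbb E\operatorname{sech}(\sqrt xZ)=\mathbb Ee^{-x\ell/2}.$$
Define
$$t=\frac\gamma{1+\gamma},\qquad u=\frac1{1+\gamma\ell},\qquad F=e^{-b\ell/2}\sqrt u .$$
Integrating over $Z$ gives
$$
\Phi=1-\mathbb EF,\qquad \Psi=1+\gamma-(1+\gamma)^2\,\mathbb E[Fu].
$$
We will use $u\le1-t$ and $(1+\gamma)\ell u=1+\nu^2u$. With subscripts denoting partial derivatives, $\Phi_b=\frac12\mathbb E[\ell F]$ and $\Phi_\gamma=\frac12\mathbb E[\ell Fu]$. Therefore
$$
\Psi\ge(1+\gamma)\Phi,\qquad 0<\Phi_\gamma\le\Phi_b\le1,\qquad \Psi_b=(1+\gamma)^2\Phi_\gamma. \tag{5}
$$

We also need the following inequality. For a positive smooth function $f$ on $[1,\infty)$ with $f$ and $f'$ bounded,
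$$
\mathbb E\Big[\ell f(\ell)\Big\{\nu^2\Big(\frac12-\frac{2f'(\ell)}{f(\ell)}\Big)-1\Big\}\Big]\ge0. \tag{6}
$$
To see this, use the product formula for $\cosh$ to write
$$h(z):=(1+z^2)\operatorname{sech}(\pi z/2)=\prod_{k=3,5,\dots}(1+z^2/k^2)^{-1}.$$
Then $-zh'(z)/h(z)\le(\pi^2/4-2)z^2\le z^2/2$. Substituting this bound into $\int\{zh(z)f(1+z^2)\}'\,dz=0$ proves (6).

### C.2 Three differential inequalities

**Lemma 5.** *For $b\ge\gamma>0$,*
$$
(1+\gamma)(\gamma\Phi_\gamma+b\Phi_b)+\tfrac12\gamma(b-\gamma)\Phi_b<\Phi, \tag{7}
$$
$$
\gamma\Psi_\gamma+b\Psi_b\le\Psi. \tag{8}
$$
*For all $b\ge0$ and $\gamma>0$,*
$$
\gamma\Psi_\gamma\le(1+t/4)\Psi. \tag{9}
$$

*Proof.* For (7) and (8), we work on the ray $b=\kappa\gamma$ with $\kappa\ge1$ fixed. Primes now denote derivatives in $\gamma$ along the ray. Thus $F'=-\frac12\ell(\kappa+u)F$ and $u'=-\ell u^2$.

*Inequality (7).* The right side minus the left side is
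$$\Delta=\Phi-\gamma(1+\gamma)\Phi'-\tfrac12(\kappa-1)\gamma^2\Phi_b,$$
which vanishes at $\gamma=0$. Since $\Phi_b$ decreases along the ray,
$$
\Delta'\ge-\gamma(1+\gamma)\Phi''-2\gamma\Phi'-(\kappa-1)\gamma\Phi_b=\frac\gamma4\,\mathbb E[\ell FP_1],
$$
where
$$
\begin{aligned}
P_1&=(1+\gamma)\ell(\kappa^2+2\kappa u+3u^2)-4(\kappa+u)-2(\kappa-1)\\
&=(1+\gamma)\kappa^2-4\kappa+2-u+\nu^2\{(1+\gamma)\kappa^2+2\kappa u+3u^2\}.
\end{aligned}
$$
Taking $f=F$ in (6) gives $\mathbb E[\ell FR_1]\ge0$, where $R_1=\nu^2\{\frac12+\gamma(\kappa+u)\}-1$. Using $(1-t)\gamma=t$,
$$
\begin{aligned}
P_1-2\kappa(1-t)R_1={}&(1+t)(\kappa-1)^2+(\gamma-t)\kappa^2+(1-t-u)\\
&+\nu^2\{(1-t)\kappa(\kappa-1+2u)+(\gamma-t)\kappa^2+3u^2\}.
\end{aligned}
$$
Every term is nonnegative, and $\gamma>t$. Hence $\Delta'>0$ for $\gamma>0$, which proves (7).

*Inequality (8).* Since $\Psi(0,0)=0$, it suffices to show that $\Psi$ is concave along the ray. Put $c=(1+\gamma)\kappa-1$, so that $c\ge b\ge\gamma$. Differentiating twice gives $-4\Psi''=\mathbb E[FuP_2]$, where
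$$
\begin{aligned}
P_2&=\{(1+\gamma)\ell(\kappa+3u)-4\}^2+6\{(1+\gamma)\ell u\}^2-8\\
&=\{c+\nu^2(1+c+3u)\}^2+6(1+\nu^2u)^2-8\\
&\ge-2+\nu^2\{2c(1+c+3u)+\nu^2+12u\}.
\end{aligned}
$$
Taking $f=Fu/\ell$ in (6) gives $\mathbb E[FuR_2]\ge0$, where $R_2=\nu^2(\frac12+b+3\gamma u+2/\ell)-1$. Since $c\ge b\ge\gamma$,
$$P_2-2R_2\ge\nu^2(2\gamma^2+12u+\ell-2-4/\ell).$$
Furthermore,
$$\ell(2\gamma^2+12u)\ge2\gamma^2+\frac{12}{1+\gamma}\ge2\gamma^2+9-3\gamma\ge5.$$
Thus $P_2-2R_2\ge\nu^2(\ell-2+1/\ell)\ge0$, and $\Psi''\le0$.

*Inequality (9).* Direct differentiation gives
$$
\frac{(1+t/4)\Psi-\gamma\Psi_\gamma}{1+\gamma}
=1-\frac{3t}4-\mathbb E\Big[e^{-b\ell/2}\,\frac{u^{3/2}}{1-t}\Big(\frac52-\frac{7t}4-\frac{3u}2\Big)\Big].
$$
The factor multiplying $e^{-b\ell/2}$ is nonnegative and increasing in $u\in[0,1-t]$. It is therefore at most $\sqrt{1-t}\,(1-t/4)$. The square of this bound is $(1-3t/4)^2-t^3/16$, which proves (9). ∎

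### C.3 Uniqueness and the threshold

**Proposition 6.** *If $\eta>0$, the recursion (2) has exactly one fixed point. If $\eta=0$ and $2p\lambda^2\le1$, its only fixed point is $(0,0)$. If $\eta=0$ and $2p\lambda^2>1$, there is exactly one further fixed point, and both of its coordinates are positive. As $\eta\downarrow0$, the fixed point converges to the largest fixed point at $\eta=0$.*

*Proof.* In the variables $\gamma=\gamma(q)$ and $b=\eta+r$, the fixed-point equations are
$$
t=\rho\,\Phi(\gamma,b),\qquad b=\eta+\rho\,\Psi(\gamma,b)+\bar\rho\,\Psi(\gamma,\eta). \tag{10}
$$
A solution with $\gamma=0$ requires $b=\eta=0$.

For $\gamma>0$, the right side of the second equation is bounded and concave in $b$, and positive at $b=0$. That equation therefore has a unique solution $b(\gamma)$, at which $\rho\Psi_b<1$. The solution is differentiable in $\gamma$ and continuous in all parameters. Fixed points with $\gamma>0$ correspond to the roots of $\Lambda(\gamma)=1$, where
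$$\Lambda(\gamma)=\rho\,\Phi(\gamma,b(\gamma))/t .$$

*Every root is a strict downward crossing.* At a root, (5) gives $\rho\Psi(\gamma,b)\ge\gamma$. Hence $b\ge\gamma$ and $\bar\rho\,\Psi(\gamma,\eta)\le b-\gamma$. Since $\gamma\Phi_\gamma\le b\Phi_b$, (5) and (7) give
$$\rho\Psi_b=(1+\gamma)\gamma\Phi_\gamma/\Phi<1/2.$$
Differentiate the second equation of (10). Apply (8) at $(\gamma,b)$ and (9) at $(\gamma,\eta)$ to obtain
$$
(1-\rho\Psi_b)\,\gamma\frac{db}{d\gamma}
\le\rho\Psi-\rho b\Psi_b+\Big(1+\frac t4\Big)\bar\rho\,\Psi(\gamma,\eta)
\le(1-\rho\Psi_b)\,b+\frac t4(b-\gamma).
$$
Thus $\gamma\,db/d\gamma\le b+t(b-\gamma)/2$. By (7),
$$
\gamma(1+\gamma)\Phi\,\frac{d\log\Lambda}{d\gamma}=(1+\gamma)\Big(\gamma\Phi_\gamma+\gamma\frac{db}{d\gamma}\Phi_b\Big)-\Phi<0 .
$$
Consequently there is at most one root. Also, $\Lambda\le\rho/t<1$ for $\gamma>\lambda p$.

*Existence.* If $\eta>0$, then $\Lambda(0+)=\infty$, so a root exists.

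Let $\eta=0$. The bound $\Psi_b\le(1+\gamma)^2$ shows that $b(\gamma)=O(\gamma)$ as $\gamma\to0$. Since $\mathbb E\ell=2$, the linear terms of $\Phi$ and $\Psi$ at the origin are $\gamma+b$ and $2\gamma+b$. Therefore
$$\frac{b(\gamma)}\gamma\to\frac{2(\rho+\bar\rho)}{1-\rho}=2\lambda,\qquad
\Lambda(0+)=\rho(1+2\lambda)=1+\frac{2p\lambda^2-1}{1+\lambda p}.$$
If $2p\lambda^2>1$, a root exists. If $2p\lambda^2<1$, there is none, because the first root could not be a downward crossing. If $2p\lambda^2=1$, a strict crossing would persist after a small decrease of $\lambda$, so again there is none.

*The limit $\eta\downarrow0$.* Every limit point of the fixed points is a fixed point at $\eta=0$. Above the threshold, choose $\gamma_0>0$ with $\Lambda(\gamma_0)>1$ at $\eta=0$. This inequality persists for small $\eta$, so the root stays above $\gamma_0$ and the limit is nonzero. ∎

## Appendix D: Proof of the optimal accuracy formula (Theorem 2)

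Let $J_{ij}=\mathbb E[s_is_j\mid T,X,y]$. The Bayes rules give
$$
\mathrm{Acc}_n^\star=\frac12+\frac1{2nd}\sum_{i,j}\mathbb E|J_{ij}|,\qquad
\mathrm{Err}_n^\star=1-\frac1{nd}\sum_{i,j}\mathbb EJ_{ij}^2. \tag{11}
$$

**Local bounds.** This step allows any $\eta\ge0$. Fix $k\ge1$ and an edge $(i,j)$ such that $\bar{\mathcal N}_{k+3}(i)$ induces a tree. All but a vanishing fraction of ordered edges qualify.

Let $J^-$ be the conditional mean of $s_is_j$ given the data at distance less than $k$ from $\{i,j\}$. Let $J^+$ be its conditional mean given all the data and all the camps at distance at least $k$. By Jensen's inequality,
$$
\mathbb E|J^-|^a\le\mathbb E|J_{ij}|^a\le\mathbb E|J^+|^a,\qquad a=1,2. \tag{12}
$$
Only outcomes within distance $k$ involve the unrevealed camps. Hence $J^+$, like $J^-$, has the same law as on the infinite regular tree.

Deleting the edge splits that tree into two rooted trees. The density of their joint law with respect to $\mathbb P_0\otimes\mathbb P_0$ is a product of two factors of the form (4), and it tends to one in $L^1$. So $J^\pm$ equals the product of the two root posterior means, up to $o_P(1)$. By Lemma 4, it converges in law to a product of two independent copies of $\tanh L$ from $\mathsf G(q_{k-1}^\pm,r_{k-1}^\pm)$. Lemma 3 gives
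$$\mathbb E|\tanh L|=\mathbb E[s\operatorname{sign}L]=\mathbb E\operatorname{erf}\sqrt{x/2},\qquad \mathbb E\tanh^2L=\mathbb E\,\phi(x).$$

**Matching the bounds.** For $\eta>0$, Proposition 6 shows that both state sequences converge to $(q_\star,r_\star)$. Letting $n\to\infty$ and then $k\to\infty$ in (11) and (12) proves the two formulas.

By part 3 of Lemma 4, $(d/w)\hat\tau_{ij}^{(k)}=J^-+o_P(1)$. Both $(d/w)\hat\tau_{ij}^{(k)}$ and $J^-$ are bounded functions of the same local data. The algorithm thus has the same limiting accuracy and error as the local Bayes rule, which proves its optimality.

**Weak features and strong spillovers.** The claim about $\eta\downarrow0$ follows from Proposition 6.

For the last claim, comparison with the best linear estimator gives $1-\phi(x)\le1/(1+x)$. Since $b\ge\gamma$ at the fixed point,
$$1-q_\star=\mathbb EF\le\{1-\phi(b)\}(1+\gamma)^{-1/2}\le(1+\gamma)^{-3/2}.$$
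The definition of $\gamma=\gamma(q_\star)>0$ then yields
$$\gamma=\lambda p\{1-(1+\gamma)(1-q_\star)\}\ge\lambda p\{1-(1+\gamma)^{-1/2}\}.$$
Hence $\lambda p\le1+\gamma+\sqrt{1+\gamma}$, and $\gamma\to\infty$ as $\lambda\to\infty$, uniformly in $\eta>0$. Since $x_\star\ge\gamma Z^2$, the claim follows. ∎

## Appendix E: Proof of the recovery threshold (Theorem 1)

**Parts 1 and 3.** Let $\eta=0$, so that $L=0$ in $\mathsf G(0,0)$. If $2p\lambda^2\le1$, Proposition 6 gives $(q_k^+,r_k^+)\to(0,0)$. Part 1 follows from (11) and (12). For every $\lambda$ and $k$ we have $(q_k^-,r_k^-)=(0,0)$, so $J^-\to0$ in probability. This proves part 3.

**Part 2.** We introduce artificial weak features and show that they barely change the posterior mean of the noise. This step is a standard perturbation argument. We then transfer the conclusion from nodes to edges by adding noise that the analyst knows.

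Denote the true signal strength by $\lambda_0$, and choose $(2p)^{-1/2}<\lambda_1<\lambda_2<\lambda_0$. By (11) and $|J_{ij}|\ge J_{ij}^2$, it suffices to bound below
$$\Omega_n=\frac1{nd}\sum_{i,j}\mathbb E\big[\mathbb E[s_is_j\mid T,y]^2\big].$$

*Step 1: added noise.* Let $\zeta$ be an independent standard normal vector. For $\lambda\le\lambda_0$, put
$$\delta=\sqrt{1-\lambda/\lambda_0},\qquad y^\lambda=\sqrt{\lambda/\lambda_0}\,y+\delta\zeta.$$
Then $y^\lambda$ follows (1) with strength $\lambda$ and noise $\varepsilon^\lambda=\sqrt{\lambda/\lambda_0}\,\varepsilon+\delta\zeta$. Define
$$U_i=\frac1{\sqrt d}\sum_{j\in\mathcal N_1(i)}s_is_j\zeta_j .$$
Independence of $\zeta$ gives
$$
\mathbb EU_i^2=1,\qquad \frac1n\sum_i\mathbb E\big[\mathbb E[U_i\mid T,y,\zeta]^2\big]=\Omega_n. \tag{13}
$$

*Step 2: artificial features.* For the analysis only, generate features $X$ of strength $\eta>0$. Put
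$$e_i^\eta=\mathbb E[\varepsilon_i^\lambda\mid T,X,y^\lambda],\qquad e_i^0=\mathbb E[\varepsilon_i^\lambda\mid T,y^\lambda],\qquad D_n(\lambda)=\frac1{\lambda n}\sum_i\mathbb E(e_i^\eta-e_i^0)^2 .$$
Let $v_i=s_iH_i$. Since $\varepsilon^\lambda=y^\lambda-\sqrt\lambda v$, the quantity $nD_n(\lambda)$ is the reduction in the minimum mean squared error of $v$ caused by observing $X$. Apply the I-MMSE identity conditionally on $T$ and on $(T,X)$, and subtract. The chain rule and data processing give
$$
\int_0^{\lambda_0}D_n(\lambda)\,d\lambda=\frac2n\,I(X;y\mid T)\le\frac2n\,I(X;s)\le\eta. \tag{14}
$$

*Step 3: a statistic correlated with $U_i$.* Fix $\lambda\in[\lambda_1,\lambda_2]$. Let $(q,r)$ be the fixed point for $(\lambda,\eta)$, and let $V=V(q)$. Define
$$\chi_i^\eta=T_i\,|y_i^\lambda-Ve_i^\eta|,\qquad \chi_i^0=T_i\,|y_i^\lambda-Ve_i^0| .$$
We compute the limit of $n^{-1}\sum_i\mathbb E[U_i\chi_i^\eta]$. Its terms are uniformly bounded, so we may restrict to units with tree neighborhoods.

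Root the tree at $i$. Let $e_i^-$ and $e_i^+$ be the conditional means of $\varepsilon_i^\lambda$ under the local and the enlarged information at depth $k$, as in Appendix D. The three $\sigma$-fields are nested, so
$$\mathbb E(e_i^\eta-e_i^-)^2\le\mathbb E(e_i^+)^2-\mathbb E(e_i^-)^2 .$$
By Lemma 4 and Proposition 6, the right side vanishes as $n\to\infty$ and then $k\to\infty$. We may therefore replace $e_i^\eta$ by $e_i^-$. By (3), the limit of $\chi_i^\eta$ is $T\sqrt\lambda\,|\omega\tanh L|$ in $\mathsf G(q,r)$.

The vector $\zeta-\delta\varepsilon^\lambda$ is centered and independent of $(s,T,X,\varepsilon^\lambda)$. Inside the expectation, we may thus replace $U_i$ by
$$\frac{\delta s_i}{\sqrt d}\sum_{j\in\mathcal N_1(i)}s_j\varepsilon_j^\lambda=\frac{\delta s_i}{\sqrt\lambda}\,(\Xi-\lambda T_is_i).$$
The equality holds because $\xi_j=\sqrt\lambda s_j\varepsilon_j^\lambda+\lambda T_is_i/\sqrt d$. All these variables have bounded fourth moments, so Lemma 4 gives
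$$
\begin{aligned}
\frac1n\sum_i\mathbb E[U_i\chi_i^\eta]\to\theta(\lambda,\eta)
&:=\delta\sqrt r\,\mathbb E\big[T\,sZ_2\,|\omega|\,|\tanh(sL)|\big]\\
&=\delta r\,\mathbb E\big[T\,|\omega|\operatorname{sign}(sL)\operatorname{sech}^2L\big].
\end{aligned}
$$
The last step is Gaussian integration by parts in $sZ_2$.

As $\eta\downarrow0$, Proposition 6 shows that $\theta(\lambda,\eta)\to\theta(\lambda,0)$, the same expression at a fixed point with $q,r>0$. Given $T=1$ and $Z$, we have $sL\sim N(x,x)$ with $x>0$. This density is strictly larger at $z>0$ than at $-z$. Hence $\theta(\lambda,0)>0$.

*Step 4: removing the features.* The statistic $\chi_i^0$ is a function of $(T,y,\zeta)$, and its $L^2$ norm is at most $2(1+\lambda_0)$. Also, $|\chi_i^\eta-\chi_i^0|\le(1+\lambda_0)|e_i^\eta-e_i^0|$. By (13) and the Cauchy–Schwarz inequality,
$$\frac1n\sum_i\mathbb E[U_i\chi_i^\eta]\le C\Big(\sqrt{\Omega_n}+\sqrt{D_n(\lambda)}\Big),$$
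where $C$ depends only on $\lambda_0$. Integrate over $[\lambda_1,\lambda_2]$, and use (14) and bounded convergence to obtain
$$\int_{\lambda_1}^{\lambda_2}\theta(\lambda,\eta)\,d\lambda\le C'\Big(\liminf_n\sqrt{\Omega_n}+\sqrt\eta\Big),$$
where $C'$ also depends only on $\lambda_0$. Since $\Omega_n$ does not depend on $\eta$, we may let $\eta\downarrow0$:
$$\liminf_n\sqrt{\Omega_n}\ \ge\ \frac1{C'}\int_{\lambda_1}^{\lambda_2}\theta(\lambda,0)\,d\lambda\ >\ 0 .$$
The bound depends only on $(\lambda_0,p)$, which proves part 2. ∎
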